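# Model-free Intervention at the Least Feasible Budget in Network Games with Bounded Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator with a limited budget wants to bring best-responding agents to a target profile, but knows neither their utilities nor their network. We consider compact action intervals, continuous strictly concave utilities, exactly observed actions, and a budget with local slack at the target. We construct one deterministic protocol that converges from every initial profile whenever a fully informed regulator could achieve this with the same budget. The result holds if the targeted agents meet every directed cycle that they can influence. For interior targets, this condition is also necessary. For strongly concave games with bounded couplings in which all agents are targeted, we then identify the worst-case budget as a weighted core number of the network. Above it, aggregative games can be steered to a prescribed accuracy in polynomially many rounds. Slightly below it, every protocol needs exponentially many rounds on some quadratic game that an informed regulator steers in four.

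## I. Introduction

In a network game, the payoff of an agent depends on the actions of its neighbors. Equilibria of such games can be inefficient, and the adjustment process of the agents can be unstable [2], [3]. A regulator can counter both effects with taxes and subsidies. In doing so, it faces two restrictions: the game is private information, and the interventions are bounded.

Feedback has been used to address the first restriction. The methods of [4], [5] adapt incentives on a slow time scale, and [6] treats strongly monotone network games. Recent work learns preferences while regulating the equilibrium [7], or steers regret-minimizing players [8]. Closest to us, Chen and Monshizadeh [1] design a PI protocol from data for quadratic games whose best response dynamics may be unstable. Under a budget, their guarantee is local. It also requires unit cost coefficients and a lower bound on the slack of the budget. They leave nonlinear games open.

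Universal adaptive controllers search a countable family of candidate stabilizers [9], [10]. No such family is given to us, since our games are merely continuous and may have no linearization or convergence rate. On unbounded state spaces, nonparametric uncertainty can defeat every feedback law, even without input constraints [11], [12].

In this work, we ask how much budget the lack of a model costs. For games with bounded scalar actions and local slack at the target, we obtain the following answers.

1. It costs nothing if the targeted agents meet every cycle that they can influence, and in particular if all agents are targeted. One protocol, which needs no data and no bounds on the game, steers every game that an informed regulator can steer globally (Theorem 1).
2. For every other choice of targeted agents, and every interior target, no such protocol exists. This remains true for randomized protocols and smooth utilities (Theorem 2).

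For strongly concave games with Lipschitz marginal utilities in which all agents are targeted, we also quantify budget and time.

3. The worst-case budget equals a *core margin* of the coupling matrix (Theorem 3).
4. For aggregative games, this margin separates polynomial from exponential worst-case steering time (Theorems 4 and 5).
5. For bounded in-degree, any fixed surplus over the informed budget gives a polynomial overhead in time (Theorem 6).

The time bounds concern a prescribed accuracy and count rounds of play. They are not bounds on computation.

Several ingredients have precedents. The packing argument for nearest neighbors follows [11], [13]. Searching until a local controller captures the state is the idea of [9], [14]. Feedback vertex sets are known to determine the asymptotic behavior of dissipative networks [15]; here they decide whether a model is needed. The diagonal argument in Theorem 2 is in the spirit of [16], and the core margin is related to graph cores [17] and cohesive sets [18]. Theorem 4 uses halving [19], as in contextual search [20], and Theorem 6 uses optimistic planning in factored models [21].

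Section II states the problem. Section III gives the protocol and determines when one exists. Section IV studies budget and time. Section V treats Cournot competition, and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $[t]_+=\max\{t,0\}$, and $\mathbf 1$ for the vector of ones. Vector inequalities hold entrywise. The projection onto an interval $I$ is $\operatorname{sat}_I$.

## II. Problem formulation

### A. Network games

Let $G$ be a directed graph without self-loops on $\mathcal N=\{1,\dots,N\}$. Agent $n$ chooses an action in a compact interval $X_n$ of positive length, and $X=\prod_nX_n$. Its payoff from playing $\xi$ against the profile $x$ under the intervention $u_n$ is
$$U_n(\xi,x)+u_n\xi .$$
In a *game on $G$*, each $U_n$ is continuous, is strictly concave in $\xi$, and depends on $x$ only through the in-neighbors of $n$.

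The game is *aggregative* if $U_n$ depends on $x$ only through $s_n(x)=\sum_mP_{nm}x_m$, where $P_{nm}\in[0,1]$. It is *quadratic* if, as in [1],
$$U_n(\xi,x)=-\tfrac12q_n\xi^2+\xi\,(w_ns_n(x)+d_n),\qquad q_n>0. \tag{1}$$
We write $Q=\operatorname{diag}(q_n)$ and $W=\operatorname{diag}(w_n)$.

### B. Best response dynamics

The agents update simultaneously:
$$x_n(k+1)=F_n(x(k),u_n(k)),\qquad F_n(x,v):=\operatorname*{argmax}_{\xi\in X_n}\{U_n(\xi,x)+v\xi\}. \tag{2}$$
Each $F_n$ is continuous by the maximum theorem. We assume nothing about the stability of (2).

Unlike [1], we bound the actions. Without such bounds, a quadratic game in which $Q^{-1}WP$ has an eigenvalue outside the closed unit disc cannot be steered globally with any finite budget.

### C. Target action profile

The regulator has a target $x^*\in X$ and a set $S\subseteq\mathcal N$ of targeted agents. Its budget is $C=\prod_nC_n$, where $C_n=[\underline u_n,\overline u_n]$ has positive length for $n\in S$, and $C_n=\{0\}$ otherwise.

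A game is *steerable* if for every $x(0)\in X$ some input sequence in $C$ gives $x(k)\to x^*$. This is exactly what a fully informed regulator can achieve globally.

**Assumption 1.** There is $r>0$ such that
$$F_n(x,\underline u_n)\le x_n^*\le F_n(x,\overline u_n)\quad\text{for all } n\in S \text{ and } \|x-x^*\|\le r .$$

The regulator does not know $r$. For quadratic games, Assumption 1 follows from the assumption in [1] that $u^*=(Q-WP)x^*-d$ satisfies the budget strictly.

A *protocol* selects $u(k)\in C$ from $x(0),\dots,x(k)$ and its past inputs. It may depend on $X$, $C$ and $x^*$. A *randomized* protocol may also depend on a random seed.

**Problem 1.** Find one protocol that gives $x(k)\to x^*$ from every initial profile, in every steerable game on $G$ that satisfies Assumption 1.

The answer depends on the following condition.

> **(F)** Every directed cycle of $G$ that is reachable from $S$ contains an agent of $S$.

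## III. Intervention protocol

The protocol alternates between regular rounds and excursions, and starts with a regular round.

**Regular rounds.** For each $n\in S$, the regulator sorts its past observations into
$$\mathcal R_n^\pm(k)=\{(x(i),u_n(i)) : i<k,\ \pm(x_n(i+1)-x_n^*)\ge0\}.$$
Historical data, if available, can be added to these sets. Let $d_n^\pm(v)$ be the distance from $(x(k),v)$ to $\mathcal R_n^\pm(k)$, truncated at $1$. For an empty set it equals $1$. The intervention is
$$u_n(k)=\min\big(\{v\in C_n: d_n^-(v)\ge d_n^+(v)\}\cup\{\overline u_n\}\big). \tag{3}$$
Thus the regulator seeks an input that is equally far from past overshoots and past undershoots. By continuity of the distances,
$$u_n(k)>\underline u_n\ \Rightarrow\ d_n^+\ge d_n^-,\qquad u_n(k)<\overline u_n\ \Rightarrow\ d_n^-\ge d_n^+, \tag{4}$$
where both distances are evaluated at $u_n(k)$.

Agent $n\in S$ *raises an alarm* in a regular round if the budget visibly fails to hold it, that is, if

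- $u_n(k)=\underline u_n$ and $x_n(k+1)>x_n^*$, or
- $u_n(k)=\overline u_n$ and $x_n(k+1)<x_n^*$.

A round with an alarm is followed by an excursion. Any other regular round is followed by a regular round.

**Excursions.** Fix a countable base of open sets of $X$ and a countable dense subset of $C$. A *word* is a finite sequence from this subset. Fix a list of pairs $(O,\omega)$ in which every pair of a basic open set and a word occurs infinitely often.

An excursion takes the first unused entry whose set $O$ contains the current profile, marks it as used, and applies its word. A regular round follows.

**Lemma 1.** *For every game, $n\in S$ and $\varepsilon>0$, only finitely many regular rounds have $|x_n(k+1)-x_n^*|>\varepsilon$ without an alarm from agent $n$.*

*Proof.* By uniform continuity, there is $\theta\in(0,1]$ such that $F_n$ changes by at most $\varepsilon$ between points of $X\times C_n$ at distance less than $\theta$.

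Suppose that $x_n(k+1)>x_n^*+\varepsilon$ without an alarm, and put $\zeta_k=(x(k),u_n(k))$. Since $F_n\le x_n^*$ on $\mathcal R_n^-(k)$, we have $d_n^-\ge\theta$. The absence of an alarm gives $u_n(k)>\underline u_n$, so $d_n^+\ge\theta$ by (4).

The points $\zeta_i$ from earlier rounds of this kind belong to $\mathcal R_n^+(k)$. All these points are therefore $\theta$-separated in a compact set, so there are finitely many. Undershoots are symmetric. ∎

**Theorem 1.** *Suppose that (F) holds. For every steerable game on $G$ satisfying Assumption 1, and every $x(0)\in X$, the protocol makes finitely many excursions and gives $x(k)\to x^*$. The protocol does not use $G$.*

*Proof.* Let $\mathcal N_0$ consist of the agents outside $S$ that are not reachable from $S$, and let $\mathcal N_1=\mathcal N\setminus(S\cup\mathcal N_0)$.

The agents in $\mathcal N_0$ evolve independently of the inputs. By steerability, their actions converge to the target. Steerability and continuity also give $F_n(x^*,0)=x_n^*$ for $n\notin S$. By (F), we can order $\mathcal N_1$ as $n_1,\dots,n_p$ so that all edges within it point forward.

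*Step 1: finitely many alarms imply convergence.* In this case, all late rounds are regular and free of alarms. Lemma 1 gives $x_n(k)\to x_n^*$ for $n\in S$. Convergence of $n_1,\dots,n_p$ follows in this order by continuity.

*Step 2: a trapping box.* Put $r_p=r$. For $i=p,\dots,1$, choose $r_{i-1}\in(0,r_i]$ such that $|F_{n_i}(x,0)-x^*_{n_i}|\le r_i$ whenever all in-neighbors of $n_i$ are within $r_{i-1}$ of their targets.

Let $\Omega\subseteq X$ be the box around $x^*$ with radius $r_i$ in coordinate $n_i$ and radius $r_0$ in the coordinates of $S\cup\mathcal N_0$. Choose $k_0$ so large that, from time $k_0$ on, the agents in $\mathcal N_0$ stay within $r_0$ of their targets and no exceptional round of Lemma 1 occurs for $\varepsilon=r_0$.

Suppose that a regular round $k\ge k_0$ starts in $\Omega$. Assumption 1 excludes an alarm. The choice of $k_0$ and of the radii then gives $x(k+1)\in\Omega$. By induction, no alarm ever occurs again.

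*Step 3: the box is reached.* Suppose that there are infinitely many alarms. Let $\bar x$ be an accumulation point of the profiles at which excursions start.

By steerability, a finite input sequence takes $\bar x$ to within $r_0/2$ of $x^*$. By continuity, there are a word $\omega$ and a basic open set $O\ni\bar x$ such that $\omega$ takes all of $O$ into $\Omega$.

Infinitely many excursions start in $O$. Every entry of the list that equals $(O,\omega)$ is therefore eventually used: otherwise, all these excursions would use distinct entries preceding it. There are infinitely many such entries, so one is used after time $k_0$. The next regular round starts in $\Omega$, and Step 2 gives a contradiction. ∎

**Remark 1.** The proof uses only the continuity and the graph structure of (2). It therefore covers other continuous adjustment rules, such as projected gradient play, if dependence on one's own action is counted as a cycle. The theorem asserts convergence. It does not assert Lyapunov stability, and the memory of the protocol grows with time.

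The next result shows that (F) is the exact condition.

**Theorem 2.** *Suppose that $x^*$ is interior to $X$ and that (F) fails. Then no protocol, even a randomized one that knows $G$, converges almost surely from every initial profile in all steerable games on $G$ that have $C^\infty$ utilities and satisfy Assumption 1.*

*Proof.* Shift and scale the actions, rescaling the utilities accordingly, so that $x^*=0$ and $[-1,1]\subseteq X_n$ for all $n$. Take a cycle $v_1\to\dots\to v_\ell\to v_1$ that avoids $S$ and is reachable from $S$. Take a shortest path from $S$ to this cycle, and let it end at $v_1$. Write $y$ for the action of the predecessor of $v_1$ on the path, and $z$ for the action of $v_\ell$.

*Step 1: a family of games.* Give each $n\in S$ a quadratic utility, independent of $x$, whose best response maps $C_n$ affinely onto $[-1,1]$. Then Assumption 1 holds. For $n\notin S$, let $U_n=-\xi^2/2+\xi f_n(x)$, where
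$$f_{v_1}(x)=(1-\psi(y))\,z$$
for a smooth function $\psi:\mathbb R\to[0,1]$. For the other untargeted agents on the path or the cycle, $f_n$ is the action of the predecessor. For all remaining agents, $f_n=0$.

After a fixed delay, the regulator can prescribe $y(k)\in[-1,1]$ freely. The largest absolute action on the cycle never increases. Holding $y=y_0$ for $\ell$ rounds multiplies it by at most $1-\psi(y_0)$. Hence the game is steerable in each of two cases.

- (a) $\psi(y_0)=1$ for some $y_0\in[0,1]$. Hold $y_0$ for $\ell$ rounds, then hold $0$.
- (b) $\psi(y_j)>0$ along a sequence $y_j\to0$. Hold each $y_j$ until the largest absolute action on the cycle has halved.

Suppose that a protocol succeeds almost surely in all these steerable games. Start with action $1$ on the cycle and $0$ elsewhere, and run all games with the same seed.

*Step 2: the protocol must keep searching far from the target.* Call $\psi$ *inert* if $\psi\le1/2$ and its support is a compact subset of $(0,1/2)$.

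For inert $\psi$, no trajectory from our initial profile converges to $0$. Indeed, the actions on the cycle stay positive. If $y(k)\to0$, then eventually $\psi(y(k))=0$, and these actions merely rotate.

Let $I\subset(1/2,1)$ be an open interval with rational endpoints. Adding to $\psi$ a bump of height $1$ supported in $I$ gives a game of type (a). On the event that $y$ never visits $I$ under $\psi$, both games have the same nonconvergent trajectory. This event must have probability zero.

Thus, under any inert $\psi$, the action $y$ almost surely visits every such $I$. In particular, $y(k)>1/2$ infinitely often.

*Step 3: a game in which the search never stops.* Put $\psi_0=0$ and $k_0=0$. Given an inert $\psi_j$, use Step 2 to choose $k_{j+1}>k_j$ such that the event
$$E_j=\{\text{under }\psi_j,\ y(k)\le1/2\text{ for all }k_j<k\le k_{j+1}\}$$
has probability at most $2^{-j}$.

Take $2^j(k_{j+1}+1)$ disjoint closed subintervals of $(2^{-j-2},2^{-j-1})$, each of positive length. At most $k_{j+1}+1$ of them are visited by time $k_{j+1}$. Hence, for one of them, say $I_j$, the event
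$$E_j'=\{\text{under }\psi_j,\ y(k)\in I_j\text{ for some }k\le k_{j+1}\}$$
has probability at most $2^{-j}$. Obtain $\psi_{j+1}$ by adding a nonzero, nonnegative smooth bump supported in $I_j$, with $C^j$ norm at most $2^{-j-1}$. Then $\psi_{j+1}$ is inert.

The limit $\psi_\infty$ is smooth and of type (b). By the Borel–Cantelli lemma, almost surely there is $j_0$ such that neither $E_j$ nor $E_j'$ occurs for any $j\ge j_0$.

Fix $j\ge j_0$. By induction on $i\ge j$, the trajectories under $\psi_i$ and $\psi_j$ agree up to time $k_{j+1}$, and $y$ avoids $I_i$ during that period. The trajectory under $\psi_\infty$ therefore agrees with them as well. It has $y(k)>1/2$ for some $k\in(k_j,k_{j+1}]$.

This holds for all $j\ge j_0$, so the protocol almost surely fails in the steerable game $\psi_\infty$. This is a contradiction. ∎

**Remark 2.** Assumption 1 cannot be dropped from Theorem 1, even when $S=\mathcal N$. For large $K$, an agent with utility $-K|\xi-f_n(x)|-\xi^2/2$ plays $\operatorname{sat}_{X_n}f_n(x)$ under every admissible input. Such agents reproduce the untargeted agents above.

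**Remark 3.** The games in Theorem 2 have a marginally stable cycle and one nonaggregative utility. The theorem does not exclude universal protocols for narrower classes.

## IV. Intervention budget and steering time

Throughout this section, $S=\mathcal N$.

**Assumption 2.** Each $U_n$ is differentiable and $q_n$-strongly concave in $\xi$. For a nonnegative matrix $M$ with zero diagonal,
$$|\partial_\xi U_n(\xi,x)-\partial_\xi U_n(\xi,x')|\le\sum_mM_{nm}|x_m-x_m'| .$$

Quadratic games satisfy this with $M=|W|P$. Fix positive bounds $\underline q\le q_n\le\overline q$ and $L\ge\|M\|$. Put
$$D_n=\max_{\xi\in X_n}|\xi-x_n^*|,\qquad D=\max_nD_n,\qquad B=\max_n(\overline u_n-\underline u_n).$$

The intervention $\pi_n(x)=-\partial_\xi U_n(x_n^*,x)$ makes $x_n^*$ the best response to $x$. Optimality and strong concavity give
$$\pm(F_n(x,v)-x_n^*)>0\quad\Longrightarrow\quad\pm(v-\pi_n(x))\ge q_n|F_n(x,v)-x_n^*|. \tag{5}$$
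With $u_n^*=\pi_n(x^*)$, the *margin* of the budget is
$$b=\min_n\min\{u_n^*-\underline u_n,\ \overline u_n-u_n^*\}.$$
We compare it with the *core margin*
$$b_c=\sup_{y\in\prod_n[0,D_n],\ y\ne0}\ \ \min_{n:\,y_n>0}\ (My-Qy)_n. \tag{6}$$
Letting $y\to0$ shows that $b_c\ge0$.

If $Q=I$ and all $D_n=D$, then comparison with $D$ times indicator vectors gives
$$D(\kappa-1)\le b_c\le D\kappa,\qquad \kappa=\max_{\emptyset\ne\mathcal K\subseteq\mathcal N}\ \min_{n\in\mathcal K}\ \sum_{m\in\mathcal K}M_{nm}.$$
For the adjacency matrix of an undirected graph, $\kappa$ is the largest core number. It is at most $1$ for trees and at most $5$ for planar graphs, however large their degrees are.

Call round $k$ *$\varepsilon$-accurate* if every agent with $x_n(k+1)>x_n^*+\varepsilon$ received $\underline u_n$, and every agent with $x_n(k+1)<x_n^*-\varepsilon$ received $\overline u_n$.

**Lemma 2.** *Let Assumption 2 hold, with $\eta=b-b_c>0$ and $0\le\varepsilon\le\eta/(2L)$. Put $T_0=\sum_n\lceil2q_nD_n/\eta\rceil$. After any $T_0$ consecutive $\varepsilon$-accurate rounds, $\|x-x^*\|\le\varepsilon$.*

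*Proof.* Define $y_n(0)=D_n$ and
$$y_n(j+1)=\min\big\{D_n,\ [(My(j))_n-b_c-\eta/2]_+/q_n\big\}.$$
The recursion is monotone and $y(1)\le y(0)$, so $y(j)$ is nonincreasing. If $y(j)\ne0$, then (6) provides an $n$ with $y_n(j)>0$ and
$$y_n(j+1)\le[y_n(j)-\eta/(2q_n)]_+ .$$
Hence $y(T_0)=0$.

Let $e(j)$ be the vector of absolute errors after $j$ of the given rounds. We show that $e(j)\le y(j)+\varepsilon\mathbf 1$, which is clear for $j=0$. If $e_n(j+1)>\varepsilon$, then agent $n$ received the corresponding extreme input. By (5) and Assumption 2,
$$q_ne_n(j+1)\le(Me(j))_n-b\le(My(j))_n+L\varepsilon-b\le(My(j))_n-b_c-\eta/2 .$$
Since also $e_n(j+1)\le D_n$, we get $e_n(j+1)\le y_n(j+1)$. This completes the induction. ∎

**Theorem 3.** *Fix $X$, $x^*$, $Q$ and $M$.*

*(a) If $b>b_c$, every game satisfying Assumption 2 is steerable. The rule (3) alone, without excursions, steers it from every initial profile.*

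*(b) If $0<b<b_c$, some game satisfying Assumption 2, with $u^*=0$, is not steerable within $C=[-b,b]^N$.*

*Proof.* (a) The proof of Lemma 1 does not use excursions. For each $\varepsilon>0$, it shows that all but finitely many rounds are $\varepsilon$-accurate. Apply Lemma 2 and let $\varepsilon\to0$.

(b) Shift $x^*$ to $0$, and choose signs $\sigma_n$ with $\sigma_nD_n\in X_n$. By (6), there is $y\ne0$ with support $\mathcal K$ such that $(My)_n-b\ge q_ny_n$ on $\mathcal K$. Let
$$U_n(\xi,x)=-\tfrac12q_n\xi^2+\sigma_n\xi\sum_{m\in\mathcal K}M_{nm}\sigma_mx_m .$$
The nonempty closed set $\{x\in X:\sigma_nx_n\ge y_n\text{ for all }n\in\mathcal K\}$ is invariant under all admissible inputs and excludes $0$. ∎

Above the core margin, an aggregative game can also be steered quickly, even on a dense unknown network.

**Theorem 4.** *Let an aggregative game satisfy Assumption 2 with $M=|W|P$, where $|w_n|$ is a Lipschitz constant of $\partial_\xi U_n$ in $s_n$. Let $\eta=b-b_c>0$ and $0<\varepsilon\le\eta/(2L)$. There is a deterministic protocol, given only $\underline q$, $L$ and $\varepsilon$, under which $\|x(k)-x^*\|>\varepsilon$ for at most*
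$$c\,N^3/(\eta\varepsilon)$$
*values of $k$. The constant $c$ depends only on $\underline q,\overline q,L,D$ and $B$.*

*Proof.* We can write $\pi_n(x)=g(\lambda^\top(x-x^*))$, where $\lambda$ is a probability vector, $g$ is $L$-Lipschitz on $[-D,D]$, and $g(0)\in C_n$.

Put $\delta=\underline q\varepsilon$. By volume comparison, the probability vectors have an $\ell_1$-net of radius $\delta/(2LD)$ with at most $(1+4LD/\delta)^N$ points. The possible functions $g$ have a uniform $\delta/2$-net whose size has logarithm $O(LD/\delta+\log(2+B/\delta))$ [22]. Composing the two nets gives a finite class $\mathcal H_n$ with $\log_2|\mathcal H_n|=O(N/\varepsilon)$. Some $h_n^\circ\in\mathcal H_n$ is uniformly within $\delta$ of $\pi_n$.

The regulator takes a median of the values $h(x(k))$ over the surviving $h\in\mathcal H_n$, and projects it onto $C_n$ to obtain $u_n(k)$. It then updates as follows.

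- If $x_n(k+1)>x_n^*+\varepsilon$ and $u_n(k)>\underline u_n$, it deletes all $h$ with $h(x(k))\ge u_n(k)$.
- If $x_n(k+1)<x_n^*-\varepsilon$ and $u_n(k)<\overline u_n$, it deletes all $h$ with $h(x(k))\le u_n(k)$.

In the first case, (5) gives $\pi_n(x(k))<u_n(k)-\delta$, so $h_n^\circ$ survives. The median is at least $u_n(k)$, so at least half of the survivors are deleted. The second case is symmetric.

Hence at most $\sum_n\log_2|\mathcal H_n|=O(N^2/\varepsilon)$ rounds fail to be $\varepsilon$-accurate. By Lemma 2, the start and each such round account for at most $T_0=O(N/\eta)$ times with error above $\varepsilon$. ∎

An individual game may be steerable far below $b_c$, and Theorem 1 still applies to it under Assumption 1. The time required can then be exponential.

**Theorem 5.** *Let $0<\gamma<1/2$, $K=1+1/\gamma$ and $N=3p+2$ with $p\ge1$. There is a family of quadratic games (1), with $X=[-1,1]^N$, $x^*=u^*=0$, $1\le q_n\le2K^2$, $\|M\|\le2K^2$ and $b_c=1/\gamma$, with these properties.*

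*(a) An informed regulator with margin $\gamma b_c$ achieves $x(k)=0$ for all $k\ge4$, from every initial profile.*

*(b) For every randomized protocol with $\|u(k)\|\le(1-\gamma)b_c$, there are a game in the family and an initial profile such that, with probability at least $1/2$,*
$$\|x(k)\|=1\quad\text{for all }k\le\tfrac12e^{p/(8K^2)} .$$

*Proof.* Denote the actions by $a_i,c_i^+,c_i^-$ for $1\le i\le p$, and by $z,z'$. For $\sigma\in\{-1,1\}^p$, let $\bar c=\frac1p\sum_ic_i^{\sigma_i}$. With $\operatorname{sat}=\operatorname{sat}_{[-1,1]}$, and with $u$ denoting each agent's own input, the responses are
$$a_i\leftarrow\operatorname{sat}(u),\qquad c_i^\pm\leftarrow\operatorname{sat}\big(\pm a_i+u/(2K^2)\big),$$
$$z\leftarrow\operatorname{sat}\big(K(z'+\bar c)+u\big),\qquad z'\leftarrow\operatorname{sat}(Kz+u).$$
These have the form (1). The agents $c_i^\pm$ have $q_n=2K^2$ and $w_n=\pm2K^2$, and all others have $q_n=1$.

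In (6), a support containing some $a_i$ gives a negative value. So does a support containing some $c_i^\pm$ but no $a_j$. On the remaining pair $(z,z')$, the maximum is $K-1$, attained at $(1,1)$. Thus $b_c=K-1$, $\gamma b_c=1$ and $(1-\gamma)b_c=K-2$.

(a) Use nonzero inputs only for the agents $a_i$. Then $z'(k+2)$ is determined by $x(k)$, so the regulator can set $a_i(k+1)=-\sigma_iz'(k+2)$. This gives $\bar c(k)=-z'(k)$ for $k\ge2$. Hence $z(k)=0$ for $k\ge3$, and all actions vanish for $k\ge4$.

(b) Draw $\sigma$ uniformly. Start with $z=z'=1$ and all other actions zero. Consider the auxiliary process in which the protocol is run with $z$ and $z'$ frozen at $1$. It is independent of $\sigma$. By Hoeffding's inequality, at each time the condition
$$\frac1p\sum_i\sigma_ia_i(k)\ge-\frac1{2K} \tag{7}$$
fails with probability at most $e^{-p/(8K^2)}$.

Since $|u|\le K-2$, condition (7) gives $\bar c(k+1)\ge-1/K$. Whenever $z=z'=1$ and $\bar c\ge-1/K$, both $z$ and $z'$ respond with $1$ under every admissible input. The true process therefore equals the auxiliary one for as long as (7) holds. A union bound gives the claim on average over $\sigma$, and hence for some fixed $\sigma$. ∎

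One agent in these games has many neighbors. The last result shows that this is essential.

**Theorem 6.** *Let Assumption 2 hold, and let every agent have at most $\Delta\le N$ in-neighbors. Suppose that inputs in $\prod_n[\underline u_n+\eta,\overline u_n-\eta]$ can bring every profile to $x^*$ in $T\ge1$ rounds and keep it there. Let $0<\varepsilon\le\eta/(2L)$. There is a deterministic protocol, given only $\underline q,L,\Delta$ and $\varepsilon$, under which $\|x(k)-x^*\|>\varepsilon$ for at most*
$$T\,N^{\Delta+1}(c/\varepsilon)^{\Delta+2}$$
*values of $k$. The constant $c$ depends only on $\underline q,L,D$ and $B$.*

*Proof.* For each $n$, choose an $\varepsilon/2$-net $Y_n$ of $X_n$ containing $x_n^*$, a $\underline q\varepsilon/4$-net $V_n$ of $C_n$, and a partition of $X_n$ into intervals of length at most $\underline q\varepsilon/(4L)$. Each can have $O(1/\varepsilon)$ elements.

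A *rule* is a tuple $(n,J,A,y_n,v)$, where $J$ is a set of $\Delta$ agents, $A$ is a product of partition intervals indexed by $J$, $y_n\in Y_n$ and $v\in V_n$. The rule is *true* if
$$x_J\in A\quad\Longrightarrow\quad|F_n(x,v)-y_n|\le\varepsilon .$$
For suitable $c$, the number of rules plus one is at most $N^{\Delta+1}(c/\varepsilon)^{\Delta+2}$. Initially all rules are kept.

A move $y\to y'$ between points of $\prod_nY_n$ is *supported* if, for every $x$ within $\varepsilon$ of $y$ and every $n$, some kept rule $(n,J,A,y_n',v)$ has $x_J\in A$.

In each attempt, the regulator chooses a shortest supported path to $x^*$ from a grid point nearest to the current profile. It follows this path by applying supporting rules, and then repeats the move $x^*\to x^*$. If a prediction fails, it deletes the responsible rule and starts a new attempt. True rules are never deleted.

It remains to show that true rules support a path of length at most $T$, as well as the final loop. Let $(\bar x(j),\bar u(j))$ be a trajectory from the current profile as in the hypothesis. Let $y(j)$ be nearest grid points, starting at the regulator's choice. If $\|x-y(j)\|\le\varepsilon$, then $\|x-\bar x(j)\|\le3\varepsilon/2$. Put $\xi=\bar x_n(j+1)$ and
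$$v^\circ=\bar u_n(j)+\partial_\xi U_n(\xi,\bar x(j))-\partial_\xi U_n(\xi,x).$$
Then $|v^\circ-\bar u_n(j)|\le3L\varepsilon/2\le\eta$, so $v^\circ\in C_n$. The optimality condition at $\xi$ is unchanged, so $F_n(x,v^\circ)=\xi$.

Choose $J$ containing the in-neighbors of $n$, the cell $A\ni x_J$, and $v\in V_n$ nearest to $v^\circ$. For every $x'$ with $x'_J\in A$, strong concavity gives
$$|F_n(x',v)-\xi|\le\big(|v-v^\circ|+L\|x'_J-x_J\|\big)/\underline q\le\varepsilon/2 .$$
Hence the rule $(n,J,A,y_n(j+1),v)$ is true. Since $y(j)=x^*$ for $j\ge T$, both the path and the loop are supported.

Each attempt thus contains at most $T$ times with error above $\varepsilon$. Every attempt but the last deletes a rule, and the bound follows. ∎

## V. Case study

Consider Cournot competition with differentiated goods, as in [1], and add capacity limits. Let $X_n=[0,2]$, $x^*=\mathbf 1$, $q_n=1$ and $w_n=-\beta<0$. Let $P$ be the adjacency matrix of an undirected graph, and let $C_n=[u_n^*-b,u_n^*+b]$. The error $e=x-x^*$ obeys
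$$e(k+1)=\operatorname{sat}_{[-1,1]}\big(-\beta Pe(k)+u(k)-u^*\big).$$
We compute the least margin exactly in two markets.

*Regular markets.* Let every firm have $\Delta$ rivals, with $\beta\Delta>1$. Evaluating (6) at a largest coordinate of $y$ gives $b_c\le\beta\Delta-1$, with equality at $y=\mathbf 1$. If $b\le\beta\Delta-1$, a market that starts at full capacity alternates forever between full and zero production, whatever the regulator does. If $b>\beta\Delta-1$, rule (3) steers it globally.

*A hub with $p$ local rivals.* Let the graph be a star, with $\beta^2p>1$. Only supports containing the hub and a leaf give positive values in (6). With hub coordinate $y_0$ and largest leaf coordinate $t$, the value is at most $\min\{\beta y_0-t,\ \beta pt-y_0\}$, with equality when all leaves are equal. The maximum is attained at $y_0=1$ and $t=(\beta+1)/(\beta p+1)$, so
$$b_c=\frac{\beta^2p-1}{\beta p+1}<\beta .$$
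If $b\le b_c$, the set on which the hub has error $1$ and all leaves have error at most $-t$ is invariant. The market is therefore steerable exactly when $b>b_c$.

For $p=100$ and the value $\beta=1.8$ used in [1], the linearized dynamics have spectral radius $18$. Cancelling the effect of the rivals on the hub at every profile would take a margin of $180$. Rule (3) converges from every profile, without a model, for any margin above $323/181\approx1.785$.

## VI. Conclusion

For games with bounded scalar actions and local slack at an interior target, a model-free regulator can match the global reach of an informed one, with the same budget, exactly when condition (F) holds. For strongly concave aggregative games with bounded couplings and all agents targeted, the core margin is the worst-case threshold for steering in polynomially many rounds. It remains open to find the counterpart of (F) for aggregative games, and to obtain these guarantees with bounded memory and efficient computation.
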